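\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
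\newcommand{\cZ}{\mathcal{Z}}

\title{Learning Deep ReLU Networks via Projected Gradients:\\ A Sample Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider learning a ReLU network $x\mapsto g(W^*x)$ of arbitrary depth from Gaussian inputs, when the first layer $W^*$ lies in a closed set, convex or not, that is accessed through projections. For one neuron, Soltanolkotabi showed that it suffices to take a number of samples proportional to the squared Gaussian width $n_0$ of the constraint, which can be far below the input dimension $d$. We determine exactly which networks share this property. Every network falls into one of two classes. In the first, a projected gradient method finds the span of the first layer from $O(n_0)$ samples for every constraint set. Once redundant parameters are fixed, it also converges linearly to the planted weights. In the second class, there are convex constraints with $n_0$ polylogarithmic in $d$ for which every algorithm making polynomially many projections needs $\Omega(d/\log^2d)$ samples, nearly as many as with no prior knowledge. This bound is unconditional and applies already to the sum of two ReLUs of equal norm. Finally, we prove that unless $g$ is an even function, almost every first layer puts the network in the first class.
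\end{abstract}

\section{Introduction}
Neural networks are often fitted to fewer examples than they have inputs, and prior knowledge of the weights has to make up the difference. Suppose we observe
\begin{align}\label{model}
y_i=g(W^*x_i),\qquad x_i\sim\mathcal N(0,I_d)\ \text{ i.i.d.},\qquad i=1,\dots,n.
\end{align}
Here $W^*\in\R^{r\times d}$ is the first layer, and $g:\R^r\to\R$ collects the biases, the activations and all later layers. Thus $g$ is continuous and piecewise affine, with finitely many polyhedral pieces. The prior knowledge is a closed set $\cK\ni W^*$, typically a sublevel set $\{W:\mathcal R(W)\le\mathcal R(W^*)\}$ of a regularizer. The natural estimate solves
\begin{align*}
\min_{W}\ \frac1{2n}\sum_{i=1}^n\big(g(Wx_i)-y_i\big)^2\quad\text{subject to}\quad W\in\cK .
\end{align*}

When $r=1$ and $g=\relu$, projected gradient descent solves this problem at a linear rate from $O(n_0)$ samples, where $n_0$ is a geometric measure of the size of $\cK$ near $W^*$ \cite{sol}. That theorem holds for every $\cK$, and the algorithm touches $\cK$ only through the Euclidean projection $\cP_\cK$. It was offered as a step toward deeper architectures.

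For deep networks, algorithms that ignore the prior use a number of samples of order $d$ \cite{ckm,dlb}. For networks with several neurons, analyses that use the prior have assumed a good starting point \cite{oymak}, or have paid the square of the sparsity to find one \cite{kkl}. Can a deep network be learned from $O(n_0)$ samples under an arbitrary prior? If some networks cannot, which ones, and how many samples do they need? Which case is typical? This paper answers the three questions. The obstruction turns out to be a weak form of symmetry, which is fatal when present and which almost no network has, at any depth.

\section{Precise measures for the prior and the network}
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\cB$ is its unit ball. We write $\cW$ for the row space of $W^*$ and $P_\cV$ for the orthogonal projector onto a subspace $\cV$. We assume that $\Sigma=W^*W^{*T}$ is invertible. We also assume that the gradients of the pieces of $g$ span $\R^r$, since otherwise some direction of $\cW$ has no effect on the labels. The pair $(g,\Sigma)$ determines the network up to a rotation of the input, and does not involve $d$.

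We measure the prior as in \cite{ors,sol}.
\begin{definition}[Minimal number of samples]
The Gaussian width of a set $\cT$ is $\omega(\cT)=\E\sup_{t\in\cT}\ip{\xi}{t}$, where $\xi$ is standard Gaussian. Let $\cC$ be the smallest closed cone containing $\cK-W^*$. We set $n_0=\omega^2(\cC\cap\cB)$.
\end{definition}
For instance, if $\cK$ consists of the matrices with at most $s$ nonzero columns, then $n_0=O(rs+s\log(ed/s))$. The relevant property of the network is the following.

\begin{definition}[Balanced networks]
A proper subspace $\cV\subsetneq\cW$, possibly $\{0\}$, is \emph{balanced} if
\[
\E[\,x\mid y,\,P_\cV x\,]=P_\cV x .
\]
The network is \emph{balanced} if it has such a subspace, and \emph{unbalanced} otherwise.
\end{definition}
In the language of \cite{dlb}, unbalanced means that the generative leap exponent equals one. Symmetry produces balance. If an orthogonal map of $\cW$ other than the identity preserves the network, then its fixed subspace $\cV$ is balanced, because the conditional mean above lies in $\cW$ and is fixed by the map. In particular, the network is balanced whenever $g$ is even. We also need a quantitative version.

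\begin{definition}[Imbalance]\label{def:mu}
A \emph{probe} of a subspace $\cV$ is a random triple $(u,\tau,\varphi)$ with $u=\rho e$. Here $e$ is uniform on the unit sphere of $\cV$ (and $e=0$ if $\cV=\{0\}$), $\rho$ and $\tau$ are uniform on $[0,1]$, and $\varphi$ is uniform on $\{0,\pi/2\}$, all independently. The \emph{imbalance} $\mu=\mu(g,\Sigma)\in[0,1]$ is defined by
\[
\mu^2=\min_{\cV\subsetneq\cW}\ \E_{u,\tau,\varphi}\big\|(I-P_\cV)\E_x[\,x\sin(\ip ux+\tau y+\varphi)\,]\big\|^2 .
\]
\end{definition}
The minimum is attained because Grassmannians are compact. The quantity being minimized vanishes exactly when the analytic function $(u,\tau)\mapsto\E[(x-P_\cV x)e^{i\ip ux+i\tau y}]$ vanishes on $\cV\times\R$. By uniqueness of Fourier transforms, this happens exactly when $\cV$ is balanced. Hence $\mu>0$ if and only if the network is unbalanced.

\section{Theoretical results for learning ReLU networks}
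Our algorithm has two stages. The first estimates $\cW$ and does not use $g$. Suppose the singular values of $W^*$ lie in $[1/\kappa,\kappa]$. Given parameters $N$, $b$ and $\lambda\in(0,1]$, put $A=2\kappa\sqrt r$ and $\gamma=\lambda/(8A^2)$. Start from $M=0\in\R^{d\times d}$ and repeat the following round at most $N$ times.
\begin{enumerate}
\item Let $\cS$ be the span of the eigenvectors of $M$ with eigenvalue at least $1$. If $\dim\cS\ge r$, output $\cS$ and stop.
\item Draw a probe $(u,\tau,\varphi)$ of $\cS$ and take $b$ fresh samples. Compute
\[
\hat h=\frac1b\sum_{i=1}^b\big(x_i\sin\psi_i-u\cos\psi_i\big),\qquad \psi_i=\ip u{x_i}+\tau y_i+\varphi .
\]
\item Start from $v=0$ and make $\lceil\gamma^{-1}\log(4/\lambda)\rceil$ updates. In each update, compute
\[
W_a=\cP_\cK\big(\lambda^{-1}a(\hat h-v)^T\big)\qquad\text{for all }a\in\{\pm Ae_1,\dots,\pm Ae_r\},
\]
pick the $a$ that minimizes $2\ip{W_a^Ta}{v-\hat h}+\lambda\|W_a\|^2$, and set $v\leftarrow(1-\gamma)v+\gamma W_a^Ta$.
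\item Set $M\leftarrow M+vv^T$.
\end{enumerate}
Up to a multiple of $u$, the vector $\hat h$ is the gradient in $u$ of the loss $-\frac1b\sum_i\cos\psi_i$. Its sampling error can have norm of order $\sqrt{d/b}$, and Step 3 uses the prior to remove this error.

\begin{theorem}[Unbalanced networks]\label{thm:span}
Let the network be unbalanced, let $\cK\ni W^*$ be any closed set, and let $\eta,\delta\in(0,1/2)$. Put
\[
\Gamma=\Big(\frac{2r\kappa\log(2/\delta)}{\mu\eta}\Big)^{C},
\]
where $C$ is a numerical constant. If $n\ge\Gamma\,(n_0+1)$, then with suitable $N,b,\lambda$ the first stage makes at most $\Gamma$ projections and, with probability at least $1-\delta$, outputs a subspace with $\op{P_\cS-P_\cW}\le\eta$.
\end{theorem}

The second stage recovers the weights. Write $g=F(\cdot,\theta^*)$, where $F$ is a known architecture made of affine layers and ReLUs, and $\theta^*\in\R^p$ lists its unknown weights and biases. We allow $p=0$. For $\Theta=(W,\theta)$ define
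\[
f(x;\Theta)=F(Wx,\theta),\qquad \cI(\Theta)=\E_x[\nabla f(x;\Theta)\nabla f(x;\Theta)^T].
\]
Gradients are taken in $\Theta$. Where $F$ is not differentiable we use a limit point of its gradient. Call $\Theta$ an \emph{exact representation} if $f(\cdot;\Theta)=f(\cdot;\Theta^*)$. Call it \emph{regular} if $\cI(\Theta)$ is invertible and, for almost every $z$, $F$ is a polynomial near $(z,\theta)$.

Exact representations are always regular when $p=0$ or when $\theta$ consists of the first-layer biases. Indeed, if $\ip{a}{Hx+\vartheta}$ vanishes on an open set for each gradient $a$ of $g$, then $H=0$ and $\vartheta=0$. When deeper layers are unknown, the polynomial condition holds for almost every $\theta^*$. Invertibility then asks that redundant coordinates of $\theta$, such as those that only rescale a neuron, be fixed in advance.

Split the data into three equal parts, and let $R\ge\|\Theta^*\|$. Obtain $\cS$ from the first part. Take an $\eta$-net of the points $(W,\theta)$ of norm at most $R$ with the rows of $W$ in $\cS$. Project each point of the net onto $\cK\times\R^p$ to get a starting point $\Theta_0$. If $\cI(\Theta_0)$ is invertible, run
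\begin{align}\label{pgd}
\Theta_{t+1}=\cP_{\cK\times\R^p}\big(\Theta_t-\cI(\Theta_0)^{-1}\nabla\cL(\Theta_t)\big),
\end{align}
where $\cL$ is half the mean squared error on the second part. At time $t$, among the iterates of norm at most $R+1$, select the one with the least squared error on the third part. Computing $\cI$ involves only $r$-dimensional Gaussian integrals. For one ReLU we have $\cI=\frac12I$, so \eqref{pgd} is ordinary projected gradient descent.

\begin{theorem}[Linear convergence]\label{thm:exact}
Let the network be unbalanced, let $\Theta^*$ be regular, and let $\delta\in(0,1/2)$. There are constants $C,N,\lambda,\eta,R$, depending only on $(F,\theta^*,\Sigma,\delta)$, such that the following holds for every $d$, every closed $\cK\ni W^*$ and every $n\ge C(n_0+1)$. There are at most $C$ runs, and with probability at least $1-\delta$ one of them obeys
\[
\|\Theta_t-\Theta^*\|\le2^{-t}\qquad\text{for all }t\ge0 .
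\]
If all exact representations are regular, then for each $t$, with probability at least $1-\delta$, the selected iterate is within $C2^{-t}$ of an exact representation.
\end{theorem}

The next theorem shows that neither the sample size nor the hypothesis of imbalance can be improved. It applies to algorithms that know $(g,\Sigma)$, have unlimited computing power, and see $\cK$ only by making adaptive calls to $\cP_\cK$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $(g,\Sigma)$. There is $c>0$ such that, for all large $d$ and all $m\in[\log^3d,\,d]$, there is a random pair $(W^*,\cK)$ with the following properties. Always $W^*W^{*T}=\Sigma$, the set $\cK\ni W^*$ is compact and convex, and $cm\le n_0\le m$. Moreover, an algorithm that makes at most $d^{\,c\log d}$ projections outputs a subspace with $\op{P_\cS-P_\cW}\le1/2$ with probability at most $1/10$ in each of these cases:
\begin{enumerate}
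\item[(a)] $n\le cm$;
\item[(b)] the network is balanced and $n\le cd/\log^2d$;
\item[(c)] the network is balanced, $m\ge\sqrt d\log d$, and $n\le cd$.
\end{enumerate}
\end{theorem}
For every fixed network, $O(d)$ samples suffice to estimate $\cW$ with no prior at all \cite[Corollary 2]{dlb}. So there are only two behaviors. In the worst case over priors, the sample complexity has order $n_0$ for an unbalanced network. For a balanced network it has order $d$, up to a factor $\log^2d$. It remains to decide which behavior is typical.

\begin{theorem}[Almost every network is unbalanced]\label{thm:generic}
Suppose $g$ is not an even function. Then the matrices $\Sigma\succ0$ for which $(g,\Sigma)$ is balanced lie in the zero set of a nonzero real-analytic function. In particular, the network is unbalanced for almost every $W^*$, and for almost every $W^*$ supported on any given set of at least $r$ columns.
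\end{theorem}
No randomness or genericity is required of the later layers. The hypothesis is automatic when the first layer consists of ReLUs without bias. In that case $g(z)=g(z_+)$, so evenness would give $g(z)=g(-z_+)=g(0)$. More generally, $g(\cdot+\vartheta)$ is even for at most one bias $\vartheta$, since two centers of symmetry would make $g$ periodic, and hence constant, in some direction.

For one hidden layer we can also bound the imbalance. The factor $\Gamma$ in Theorem \ref{thm:span} is then polynomial in the width.

\begin{theorem}[One hidden layer]\label{thm:shallow}
Let $y=\sum_{j=1}^r\sigma_j\relu(\ip{w_j}x)$ with $\sigma_j=\pm1$. Put $\bar w_j=w_j/\|w_j\|$ and $w=\sum_j\sigma_jw_j$. Suppose the singular values of $W^*$ lie in $[1/\kappa,\kappa]$ and $|\ip{\bar w_i-\bar w_j}{w}|\ge1/\kappa$ for all $i\ne j$. Then $\mu\ge(2r\kappa)^{-C}$ for a numerical constant $C$.
\end{theorem}
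Both behaviors occur for $\relu(\ip{w_1}x)+\relu(\ip{w_2}x)$ with linearly independent weights. Here $\ip{\bar w_1-\bar w_2}{w}=(\|w_1\|-\|w_2\|)(1-\ip{\bar w_1}{\bar w_2})$. If the norms differ, $O(n_0)$ samples suffice. If they agree, a reflection exchanges the two neurons, and $\Omega(d/\log^2d)$ samples can be necessary.

\section{Discussions and prior art}
Sample bounds of order $n_0$ under general constraints are known for linear models \cite{ors}, for single-index models with a linear component \cite{pvy}, and for one ReLU \cite{sol}. Oymak \cite{oymak} proved local convergence of projected gradient descent for constrained networks with one hidden layer. Kanj, Kim and Lee \cite{kkl} treated the sparse max-affine model $g(z)=\max_j(z_j+\theta_j)$. Their local analysis uses $O(s\log(d/s))$ samples, but their initialization uses $O(s^2\log^4d)$. For almost every noiseless model of this kind with $s\ge r$, Theorems \ref{thm:exact} and \ref{thm:generic} give exact recovery from $O(s\log(ed/s))$ samples in total. The pattern of subspace estimation, grid search and local descent appears in that work.

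Estimating $\cW$ from conditional means goes back to sliced inverse regression \cite{li}. Its sparse version \cite{lzl} assumes that these means span $\cW$, and Fourier test functions were used in \cite{zz}. Conditioning on directions already found is due to \cite{ckm,troiani,dikr,dlb}, so the notion of balance is not new. Damian, Lee and Bruna \cite{dlb} proved that every piecewise affine model has generative leap exponent at most two. Without a prior, exponents one and two both give a sample size of order $d$. Our results show that with a prior they give $n_0$ and $d$, and that the exponent is generically one. Recent polynomial-time algorithms for positive sums of ReLUs \cite{ddwz,zheng} need no assumption on the weights, but their sample bounds grow polynomially with $d$.

For sparse single-index models, lower bounds polynomial in the sparsity are known for statistical queries \cite{cwlyw}. Theorem \ref{thm:lower} is of a different kind, since it restricts access to the prior and leaves access to the data unrestricted. Its proof uses the Hermite expansion of the likelihood ratio, as in \cite{dlb}, and an argument of Bauerschmidt and Bodineau \cite{bb}. Step 3 of our algorithm is a Frank--Wolfe iteration \cite{jaggi}, with a quadratic penalty that turns each of its subproblems into a projection.

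The results have several limits. The first stage is not gradient descent on the squared loss. The constant in Theorem \ref{thm:exact} depends on the network, and the size of the net is exponential in $r^2+p$. The lower bound concerns a worst-case prior, and particular priors may be easier. We do not know whether the factor $\log^2d$ in case (b) can be removed.

\section{Proofs}
\subsection{Preliminaries}
For a bounded set $\cT\ni0$ and a linear map $L$, we have $\E\sup_{\cT}|\ip\xi t|\le2\omega(\cT)$ and $\omega(L\cT)\le\op L\,\omega(\cT)$. See \cite{hdp} for these facts and for the standard concentration inequalities used below. We also need the matrix deviation inequality.

\begin{lemma}[\cite{lmpv}]\label{lem:dev}
Let $a_1,\dots,a_n$ be i.i.d.\ vectors with $\E a_ia_i^T=I$ and sub-Gaussian norm at most $L$. Let $\cT\ni0$ lie in a ball of radius $R$ about the origin. For $s\ge1$, with probability at least $1-2e^{-s^2}$,
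\[
\sup_{t\in\cT}\Big|\Big(\sum_i\ip{a_i}t^2\Big)^{1/2}-\sqrt n\,\|t\|\Big|\le CL^2\big(\omega(\cT)+sR\big).
\]
\end{lemma}

The next lemma follows the argument of \cite{bb}.
\begin{lemma}\label{lem:spin}
Let $\pi_1,\dots,\pi_n$ be probability measures on the ball of radius $B$ in $\R^k$. Let $J$ be a symmetric $n\times n$ matrix with $\op J\le1/(8B^2)$. Let $T\in\R^{n\times k}$ have law proportional to $e^{\ip T{JT}/2}\prod_i\pi_i(dT_i)$. Then for $\|Z\|\le1$,
\[
\PP\big(|\ip Z{T-\E T}|>s\big)\le2e^{-s^2/(4B^2)} .
\]
\end{lemma}
\begin{proof}
Add $I/(4B^2)$ to $J$ and reweight each $\pi_i$ to compensate, so that $0\prec J\preceq I/(2B^2)$. Let $\Lambda$ be the log-Laplace transform of $\prod_i\pi_i$. Its Hessian is the covariance of a product measure on the same balls, so $0\preceq\nabla^2\Lambda\preceq B^2I$. Up to a constant, the log-Laplace transform of $T$ is
\[
\Psi(Z)=\log\int\exp\Big(-\tfrac12\ip H{J^{-1}H}+\Lambda(H+Z)\Big)\,dH .
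\]
Under the normalized integrand, $\nabla^2\Psi=\E\nabla^2\Lambda+\operatorname{Cov}(\nabla\Lambda)$. This density is strongly log-concave with parameter $B^2$, and $\nabla\Lambda$ is $B^2$-Lipschitz. The Poincar\'e inequality gives $\operatorname{Cov}(\nabla\Lambda)\preceq B^2I$. Hence $\nabla^2\Psi\preceq2B^2I$, and Chernoff's bound finishes the proof.
\end{proof}

\subsection{Finding the span (Proof of Theorem \ref{thm:span})}
Set
\[
N=\lceil Cr\mu^{-4}\log(2/\delta)\rceil,\qquad \beta=\min(\eta,\mu/36),\qquad \lambda=\frac{\beta^2}{16A^2N},
\]
and take $b\ge Cr^2\lambda^{-2}\big(n_0+\log(4N/\delta)\big)$. These choices meet the stated bounds on samples and projections.

\subsubsection{The gradient and its error}
Condition on the past and on the probe. The mean of $\hat h$ is $h=h(u)=\E[x\sin\psi-u\cos\psi]$. The part of $x$ orthogonal to $\cW$ is independent of $(P_\cW x,y)$. Gaussian integration by parts in those directions shows that $h(u)\in\cW$, whether or not $u\in\cW$. On the unit ball, $\|h\|\le2$ and $h$ is $3$-Lipschitz in $u$. It follows that $h=W^{*T}c$ with $\|c\|_1\le A$. So $h$ is a convex combination of the vectors $W^{*T}a$ with $a\in\{\pm Ae_j\}$.

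Let $\cT\subset\cB$ be the set of all rows of the matrices in $(\cC\cap\cB)\cup\{W^*/A\}$, and put $|v|_*=\sup_{t\in\cT}|\ip tv|$. Then $\E|\xi|_*\le r(2\sqrt{n_0}+1)$. Since $|\sin\psi_i|\le1$, symmetrization and the contraction principle give, for $s>0$,
\[
\E\exp\Big(s\Big|\frac1b\sum_ix_i\sin\psi_i-\E[x\sin\psi]\Big|_*\Big)\le\E\exp\Big(\frac{2s}{\sqrt b}|\xi|_*\Big).
\]
Apply Gaussian concentration to the right side, and Hoeffding's inequality to the average of $\cos\psi_i$. By the choice of $b$, with probability at least $1-\delta/(2N)$,
\begin{align}\label{accurate}
|\hat h-h|_*\le\lambda .
\end{align}
We call a round \emph{accurate} if \eqref{accurate} holds.

\subsubsection{Removing the error by projections}
We show that an accurate round ends with $\|v-h\|\le\beta/\sqrt N$. Consider one update. Let $a$ be the chosen vector, and put $W=W_a$ and $q=W^Ta$. Completing the square shows that each $W_a$ minimizes $2\ip{W^Ta}{v-\hat h}+\lambda\|W\|^2$ over $\cK$. Comparing with the pairs $(W^*,\pm Ae_j)$ and averaging, we get
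\[
2\ip{q-h}{v-\hat h}\le\lambda(A^2-\|W\|^2).
\]
Since $W-W^*\in\cC$, \eqref{accurate} gives $|\ip q{\hat h-h}|\le\lambda A(\|W\|+2A)$ and $|\ip h{\hat h-h}|\le\lambda A^2$. Therefore
\[
2\ip{q-h}{v-h}\le\lambda\big(7A^2+2A\|W\|-\|W\|^2\big)\le\lambda\big(9A^2-\tfrac12\|W\|^2\big).
\]
Also $\|q-h\|^2\le2A^2\|W\|^2+8$. For $v^+=(1-\gamma)v+\gamma q$ this yields
\begin{align*}
\|v^+-h\|^2&\le(1-\gamma)^2\|v-h\|^2+\gamma(1-\gamma)\lambda\big(9A^2-\tfrac12\|W\|^2\big)+\gamma^2\big(2A^2\|W\|^2+8\big)\\
&\le(1-\gamma)\|v-h\|^2+10\gamma\lambda A^2 ,
\end{align*}
where we used $\gamma=\lambda/(8A^2)\le1/2$. At the end of Step 3 we have $\|v-h\|^2\le\lambda+10\lambda A^2\le\beta^2/N$.

\subsubsection{Counting the rounds}
Suppose all rounds so far were accurate. Then $M=VV^T$, where the columns of $V$ are the earlier vectors $v$, and $\|(I-P_\cW)V\|\le\beta$. A unit vector of $\cS$ equals $Vc$ for some $\|c\|\le1$, so it is within $\beta$ of $\cW$. Hence $\cV=P_\cW\cS$ has the same dimension as $\cS$, and the principal angles between them have sine at most $\beta$. Thus $\op{P_\cS-P_\cV}\le\beta$, and there is a linear isometry $\iota:\cS\to\cV$ with $\|\iota u-u\|\le2\beta\|u\|$. If the algorithm stops now, then $\cV=\cW$ and the output is as claimed.

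Otherwise $\cV\subsetneq\cW$, and $(\iota u,\tau,\varphi)$ is a probe of $\cV$. The variable $Y=\|(I-P_\cV)h(\iota u)\|$ lies in $[0,1]$ and has $\E Y^2\ge\mu^2$. So $Y\ge\mu/2$ with conditional probability at least $3\mu^2/4$. Call such a round \emph{productive}. In an accurate productive round,
\[
\|(I-P_\cS)v\|\ge Y-2\beta-6\beta-\beta\ge\mu/4 .
\]

Consider the potential $\tr\big(M(I+M)^{-1}\big)$. Taking the trace over $\cW$ and $\cW^\perp$ separately bounds it by $r+\beta^2\le2r$. By the Sherman--Morrison formula and $\|v\|\le3$, a round increases it by
\[
\frac{\|(I+M)^{-1}v\|^2}{1+v^T(I+M)^{-1}v}\ge\frac{\|(I-P_\cS)v\|^2}{40}.
\]
So while all rounds are accurate, at most $1280r/\mu^2$ of them are productive. By Chernoff's bound, the probability of completing $N$ accurate rounds with so few productive ones is at most $\delta/2$. The probability of an inaccurate round is also at most $\delta/2$. \qed

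\subsection{Convergence proof (Proof of Theorem \ref{thm:exact})}
In this section constants may depend on $(F,\theta^*,\Sigma)$. Write $\Delta=(H,\vartheta)$ for a perturbation of $\Theta^*$. Splitting the rows of $H$ along $\cW$ and $\cW^\perp$ makes $\cI_*=\cI(\Theta^*)$ block diagonal. One block has size $r^2+p$ and does not depend on $d$. The other is $\E[\nabla g\nabla g^T]\otimes I$. Thus $\cI_*$ and $\cI_*^{-1}$ are bounded uniformly in $d$.

\subsubsection{Linearizing the network}
Let $\sigma>0$ be small. Constants written $C$ will not depend on $\sigma$. By regularity there is $\rho\in(0,1)$ such that, with probability at least $1-\sigma$, $F$ is smooth on the ball of radius $\rho$ about $(W^*x,\theta^*)$ and its gradient varies there by at most $\sigma$. Call $x$ \emph{bad} for $\Delta$ if this fails or if $\|(Hx,\vartheta)\|>\rho$. Put
\[
\epsilon_0=\rho\sqrt\sigma,\qquad s_\Delta(x)=\|Hx\|+(1+\|W^*x\|)\|\vartheta\| .
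\]
For $\|\theta-\theta^*\|\le1$ we have $\|\nabla_zF\|\le C$ and $\|\nabla_\theta F\|\le C(1+\|z\|)$. Hence, for $\|\Delta\|\le1$ and any $\Delta'$,
\begin{align}
|f(x;\Theta^*+\Delta)-y-\ip{\nabla f(x;\Theta^*)}\Delta|&\le C(\sigma+1_{\rm bad})\,s_\Delta(x),\label{lin1}\\
|\ip{\nabla f(x;\Theta^*+\Delta)-\nabla f(x;\Theta^*)}{\Delta'}|&\le C(\sigma+1_{\rm bad})\big(s_{\Delta'}(x)+\|\Delta'\|s_\Delta(x)\big).\label{lin2}
\end{align}
If $\|\Delta\|\le\epsilon_0$, then $x$ is bad with probability at most $2\sigma$, by Markov's inequality.

Apply Theorem \ref{thm:span} with $\eta=\epsilon_0/(2R+2)$ and failure probability $\delta/2$. Some point of the net is then within $\epsilon_0/2$ of $\Theta^*$, and its projection $\Theta_0$ is within $\epsilon_0$. Condition on this $\Theta_0$ and put $\cI_0=\cI(\Theta_0)$. By \eqref{lin2} and H\"older's inequality, $\op{\cI_0-\cI_*}\le C\sigma^{1/4}$. For small $\sigma$ it follows that
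\begin{align}\label{precond}
\op{\cI_0^{-1}}\le C,\qquad\op{\cI_0^{-1}\cI_*-I}\le C\sigma^{1/4}.
\end{align}

\subsubsection{Contraction}
Let $\cT=(\cC\times\R^p)\cap\cB$ and $\cT'=\cT\cup\cI_0^{-1}\cT$. The set $\cT'$ has radius at most $C$ and width at most $C(\sqrt{n_0}+1)$. Let $n$ now denote the size of the second part of the data. When $n\ge C_\sigma(n_0+1)$, the following four bounds hold with probability at least $1-Ce^{-c_\sigma n}$.
\begin{enumerate}
\item For all $\Delta\in\cT'$, we have $\frac1n\sum_is_\Delta(x_i)^2\le C$. This is Lemma \ref{lem:dev}, applied to each row of $H$ and of $W^*$.
\item For every $\Delta\in\epsilon_0\cT$, at most $C\sigma n$ samples are bad. Hoeffding's inequality handles the first cause of badness, and the first bound handles the second.
\item For all $\Delta\in\cT'$ and all sets $S$ of at most $C\sigma n$ samples, we have $\frac1n\sum_{i\in S}s_\Delta(x_i)^2\le C\sqrt\sigma$. To see this, apply Lemma \ref{lem:dev} to each $S$ with $s^2$ a large multiple of $\sqrt\sigma\,n$. There are at most $e^{C\sqrt\sigma n}$ such sets.
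\item For all $\Delta,\Delta'\in\cT'$,
\[
\Big|\frac1n\sum_i\ip{\nabla f(x_i;\Theta^*)}\Delta\ip{\nabla f(x_i;\Theta^*)}{\Delta'}-\ip{\cI_*\Delta}{\Delta'}\Big|\le\sigma .
\]
Here we apply Lemma \ref{lem:dev} to the vectors $\cI_*^{-1/2}\nabla f(x_i;\Theta^*)$ and the sets $\cI_*^{1/2}(\cT'\pm\cT')$, and then polarize. These vectors are sub-Gaussian because $|\ip{\nabla f(x;\Theta^*)}\Delta|\le Cs_\Delta(x)$.
\end{enumerate}
Let $\Delta\in\epsilon_0\cT$ and $\Delta'\in\cT'$. By the first three bounds, the left sides of \eqref{lin1} and \eqref{lin2} have empirical $L^2$ norms at most $C\sigma^{1/4}\|\Delta\|$ and $C\sigma^{1/4}$. Cauchy--Schwarz and the fourth bound give
\[
|\ip{\nabla\cL(\Theta^*+\Delta)-\cI_*\Delta}{\Delta'}|\le C\sigma^{1/4}\|\Delta\| .
\]
Take $\Delta'=\cI_0^{-1}\Delta''$ with $\Delta''\in\cT$, use \eqref{precond}, and fix $\sigma$ small enough. We obtain
\begin{align}\label{quarter}
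\sup_{\Delta''\in\cT}\ip{\Delta''}{\Delta-\cI_0^{-1}\nabla\cL(\Theta^*+\Delta)}\le\tfrac14\|\Delta\| .
\end{align}
Put $\Delta_t=\Theta_t-\Theta^*$. The point projected in \eqref{pgd} is at least as close to $\Theta_{t+1}$ as to $\Theta^*$, so
\[
\|\Delta_{t+1}\|^2\le2\ip{\Delta_{t+1}}{\Delta_t-\cI_0^{-1}\nabla\cL(\Theta_t)}.
\]
Every $\Delta_t$ lies in $\cC\times\R^p$. By induction, \eqref{quarter} gives $\|\Delta_{t+1}\|\le\frac12\|\Delta_t\|$. This proves the first claim.

\subsubsection{Selecting a run}
Let $\cZ$ be the set of exact representations. Each has a first layer with row space $\cW$, since the gradients of the planted function span $\cW$. We claim that there is $c>0$ with
\begin{align}\label{smallball}
\PP\big(|f(x;\Theta)-y|\ge c\,\dist(\Theta,\cZ)\big)\ge c\qquad\text{whenever }\|\Theta\|\le R+1 .
\end{align}
By rotation invariance we may take $d=2r$. If the claim fails, there are $\Theta^k\notin\cZ$ with $(f(x;\Theta^k)-y)/\dist(\Theta^k,\cZ)\to0$ in probability. Along a subsequence $\Theta^k\to\Theta^\infty$, and necessarily $\Theta^\infty\in\cZ$. Then $(f(x;\Theta^k)-y)/\|\Theta^k-\Theta^\infty\|$ also tends to zero in probability. Along a further subsequence it tends almost surely to $\ip{\nabla f(x;\Theta^\infty)}\Delta$ for a unit vector $\Delta$. This contradicts the regularity of $\Theta^\infty$.

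The third part of the data is independent of the runs. With probability at least $1-Ce^{-cn}$, the convergent run has mean squared error at most $C4^{-t}$ on it. With the same probability, by \eqref{smallball}, every candidate has mean squared error at least $c\,\dist(\Theta_t,\cZ)^2$. So the selected iterate is within $C2^{-t}$ of $\cZ$. \qed

\subsection{Lower bounds (Proof of Theorem \ref{thm:lower})}
Constants may depend on $r$. We condition on the internal randomness of the algorithm, and we may assume that its output has dimension $r$.

\subsubsection{The hard prior}
In cases (b) and (c), take a balanced subspace, of codimension $k\ge1$ in $\cW$. In case (a), take $k=r$. An adapted orthonormal basis of $\cW$ gives a factorization $\Sigma=AA^T$ and a function $f(s,t)=g(A(s,t))$ on $\R^{r-k}\times\R^k$. In the balanced cases, standard Gaussian $(s,t)$ satisfy
\begin{align}\label{centered}
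\E[\,t\mid s,f(s,t)\,]=0 .
\end{align}
Let $D=d-r+k$, and let $U$ be a uniformly random $D\times k$ matrix with orthonormal columns. Define
\[
W^*=A\begin{pmatrix}I_{r-k}&0\\0&U^T\end{pmatrix},\qquad W^\circ=A\begin{pmatrix}I_{r-k}&0\\0&0\end{pmatrix},\qquad\alpha=\sqrt{\frac m{4rd}} .
\]
The distance $a=\|W^*-W^\circ\|$ does not depend on $U$. Let $\cK^\circ$ be the ball with center $W^\circ$ and radius $\alpha a$. Let $\cK$ be the convex hull of $\cK^\circ$ and $W^*$. Then $\cC$ is a circular cone in $\R^{rd}$ with half-angle $\arcsin\alpha$. Splitting a Gaussian vector along and across its axis gives $c\alpha\sqrt{rd}\le\sqrt{n_0}\le1+\alpha\sqrt{rd}$. Thus $cm\le n_0\le m$.

By the optimality condition for convex projections, $\cP_\cK(Y)=\cP_{\cK^\circ}(Y)$ whenever
\[
\ip{Y-W^\circ}{W^*-W^\circ}\le\alpha a\|Y-W^\circ\| .
\]
This condition has the form $\ip ZU\le\alpha$, where $\|Z\|\le1$ and $Z$ depends only on $Y$.

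Run the algorithm with $\cK^\circ$ in place of $\cK$. Its queries and output are then functions of the data $\cD$ alone. Collect the matrices $Z$ that correspond to its queries. Add the $2r$ matrices that test the first column of $U$ against an orthonormal basis of the output, with both signs. If $\ip ZU\le\alpha$ for all of them, the true run is identical to this one. In that event some unit vector of $\cW$ has a projection onto the output of squared norm at most $r\alpha^2\le1/4$, and the algorithm fails. So it suffices to prove
\begin{align}\label{goal}
\PP\Big(\max_{j\le N}\ip{Z_j}U>\alpha\Big)\le\frac1{10}
\end{align}
for any $N\le d^{\,c\log d}+2r$ functions $Z_j$ of $\cD$ with $\|Z_j\|\le1$.

Write $x_i=(s_i,X_i)$, and let $X\in\R^{n\times D}$ have rows $X_i$. Put $G=XX^T$ and $T=XU$, so that $y_i=f(s_i,T_i)$. Split $U=U_\parallel+U_\perp$ with $U_\parallel=X^TG^{-1}T$. Given $(\cD,T)$, each column of $U_\perp$ is uniform on a sphere of radius at most one in $\ker X$, whose dimension is at least $d/2$. Therefore
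\begin{align}\label{perp}
\PP\Big(\max_j\ip{Z_j}{U_\perp}>\alpha/2\Big)\le CNe^{-cm}=o(1).
\end{align}
Since $\E\|U_\parallel\|^2=kn/D$, Markov's inequality gives $\PP(\|U_\parallel\|>\alpha/2)\le Cn/m$. This proves case (a).

\subsubsection{Moments for balanced networks}
\begin{lemma}\label{lem:moments}
Assume \eqref{centered} and $n\le cd$. Every function $Z$ of $\cD$ with $\|Z\|\le1$ obeys
\[
\E\ip ZU\le C/\sqrt d,\qquad\E\ip ZU^{2q}\le C(Cq/d)^{q/2}\quad\text{for }q=1,2,\dots
\]
\end{lemma}
\begin{proof}
By approximation we may take $Z$ continuous. In the labels, replace $T_i$ by $\varrho T_i+\sqrt{1-\varrho^2}\,\xi_i$, with independent Gaussian $\xi_i$ and $\varrho<1$. It suffices to prove bounds that are uniform in $\varrho$ and then let $\varrho\to1$.

Let $\PP_0$ be the law with the same marginals under which $X$ is independent of the pairs $(s_i,y_i)$. Let $h_j$ be the normalized Hermite tensors on $\R^k$, and put $\zeta_j=\E[h_j(t)\mid s,f(s,t)]$. Then $\zeta_0=1$, $\zeta_1=0$ and $\E\|\zeta_j\|^2\le\E\|h_j\|^2=\binom{j+k-1}j$. By Mehler's formula, the density of the data given $U$, relative to $\PP_0$, is
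\[
L_U=\prod_{i=1}^n\sum_{j\ge0}\varrho^j\ip{\zeta_j(s_i,y_i)}{h_j(U^TX_i)} .
\]
Let $U'$ be an independent copy of $U$, and put $O=U^TU'$. Then
\[
\E_0[L_UL_{U'}]=\chi(O)^n,\qquad\chi(O)=1+\sum_{j\ge2}\varrho^{2j}\E\ip{\zeta_j}{O^{\otimes j}\zeta_j}.
\]
By Cauchy--Schwarz,
\begin{align}\label{cs}
\E\ip ZU^j=\E_0\ip{Z^{\otimes j}}{\E_U[U^{\otimes j}L_U]}\le\big(\E[(\tr O)^j\chi(O)^n]\big)^{1/2}.
\end{align}
Put $\nu=\op O$. Summing the series gives
\[
|\chi(\pm O)|\le1+C\nu^2(1-\nu)^{-k}\le(1-\nu^2)^{-C},\qquad|\chi(O)-\chi(-O)|\le C\nu^3(1-\nu^2)^{-C}.
\]
The matrix $O$ has density $c_D\det(I-O^TO)^{(D-2k-1)/2}$ on $\{\nu<1\}$ \cite[Chapter 7]{eaton}. Integrating over $\|O\|\le D^{-1/2}$ shows that $c_D\le CD^{k^2/2}$. The determinant is at most $1-\nu^2$, and also at most $e^{-\|O\|^2}$. So for $n\le cd$ and $j\ge1$,
\[
\E[\nu^j(1-\nu^2)^{-Cn}]\le CD^{k^2/2}\int\|O\|^je^{-D\|O\|^2/4}\,dO\le C(Cj/d)^{j/2}.
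\]
With $j=2q$ in \eqref{cs}, this gives the second claim. For the first, $O$ and $-O$ have the same law, so
\[
\E[\tr O\,\chi(O)^n]=\tfrac12\E\big[\tr O\,\big(\chi(O)^n-\chi(-O)^n\big)\big]\le Cn\E[\nu^4(1-\nu^2)^{-Cn}]\le\frac{Cn}{d^2}\le\frac Cd .\qedhere
\]
\end{proof}

In case (c), take $q=\lfloor c'm^2/d\rfloor$ with $c'$ small. Markov's inequality gives $\PP(\ip ZU>\alpha)\le C(Cqd/m^2)^{q/2}\le Ce^{-q}$. Since $q\ge\lfloor c'\log^2d\rfloor$, a union bound proves \eqref{goal}.

\subsubsection{Concentration of the posterior}
For case (b), let $\PP'$ be the law under which $U$ has i.i.d.\ $\mathcal N(0,1/D)$ entries and again $y_i=f(s_i,T_i)$. The true law is $\PP'$ conditioned on $U^TU=I$. So the likelihood ratio of $(\cD,T)$ under the two laws is
\[
p_{D-n}(I-U_\parallel^TU_\parallel)\,/\,p_D(I),
\]
where $p_j$ is the $k\times k$ Wishart density with $j$ degrees of freedom and scale $I/D$. For $n\le D/2$, Stirling's formula shows that $\sup p_{D-n}$ and $p_D(I)$ both have order $D^{k(k+1)/4}$. Hence $\PP\le C\,\PP'$ on events determined by $(\cD,T)$.

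Under $\PP'$, given $X$, the columns of $T$ are independent $\mathcal N(0,G/D)$. By Bayes' rule, the law of $T$ given $\cD$ is proportional to
\[
e^{\ip T{JT}/2}\prod_i\pi_i(dT_i),\qquad J=I-DG^{-1},
\]
where $\pi_i$ is the law of a standard Gaussian $t$ given $s=s_i$ and $f(s,t)=y_i$. Take $B=C\sqrt{\log d}$ and define
\[
\cE=\{\max_i\|T_i\|\le B\},\qquad\cG=\{\op J\le1/(8B^2)\}.
\]
Then $\PP(\cE^c)\le d^{-2}$. With probability $1-o(1)$, the singular values of $X$ are within $\sqrt n+\log d$ of $\sqrt D$. As $n\le cd/\log^2d$, it follows that $\PP(\cG^c)=o(1)$. On $\cG$ we have $\op X\le2\sqrt D$ and $\op{G^{-1}X}\le2/\sqrt D$.

Let $\bar T$ be the mean of $T$ under $\PP'$ given $\cD$ and the event $\cE$. Conditioning on $\cE$ only truncates each $\pi_i$. So Lemma \ref{lem:spin} and $\PP\le C\,\PP'$ give
\begin{align}\label{post}
\PP\big(|\ip Z{T-\bar T}|>s,\ \cE\cap\cG\big)\le Ce^{-s^2/(4B^2)}
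\end{align}
for every function $Z\in\R^{n\times k}$ of $\cD$ with $\|Z\|\le1$.

It remains to bound the center $\bar T$, and this is where balance enters. Take $Z=1_\cG\bar T/\|\bar T\|$, with $Z=0$ if $\bar T=0$. Lemma \ref{lem:moments} gives $\E\ip ZT=\E\ip{X^TZ}U\le C$. By \eqref{post},
\[
\E[\|\bar T\|1_{\cE\cap\cG}]\le\E\ip ZT+\E[\|T\|1_{\cE^c}]+\E[|\ip Z{T-\bar T}|1_{\cE\cap\cG}]\le CB .
\]
Since $B=o(\sqrt m)$, we have $\|\bar T\|\le\alpha\sqrt D/8$ with probability $1-o(1)$. Finally, $\ip{Z_j}{U_\parallel}=\ip{G^{-1}XZ_j}T$. Applying \eqref{post} to $\frac12\sqrt D\,1_\cG G^{-1}XZ_j$ with $s=\alpha\sqrt D/8$ gives
\[
\PP\Big(\max_j\ip{Z_j}{U_\parallel}>\alpha/2\Big)\le o(1)+CNe^{-cm/\log d}=o(1).
\]
Together with \eqref{perp}, this proves \eqref{goal}. \qed

\subsection{Generic networks (Proof of Theorem \ref{thm:generic})}
Let $z=W^*x\sim\mathcal N(0,\Sigma)$, so that $\E[x\mid z]=W^{*T}\Sigma^{-1}z$. For a subspace $V\subsetneq\R^r$, the subspace $W^{*T}V$ is balanced if and only if
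\begin{align}\label{closed}
\E[z\,\psi(z)]\in\Sigma V
\end{align}
for every function $\psi$ of $g(z)$ and of the forms $\ip az$, $a\in V$, for which the expectation exists. As noted after Definition \ref{def:mu}, it is enough to test sine functions.

\subsubsection{One unbalanced covariance suffices}
Given real parameters $\lambda_{kj},\tau_k,\varphi_k$, define for $k=1,\dots,r$
\[
b_k(\Sigma)=\Sigma^{-1}\E\Big[z\sin\Big(\sum_{j<k}\lambda_{kj}\ip{b_j(\Sigma)}z+\tau_kg(z)+\varphi_k\Big)\Big].
\]
These maps are real-analytic on $\{\Sigma\succ0\}$. If $\Sigma$ has a balanced $V$, then all $b_k$ lie in $V$ by induction, so $\det(b_1,\dots,b_r)=0$. If some $\Sigma_0$ is unbalanced, we can choose the parameters one step at a time so that each $b_k(\Sigma_0)$ leaves the span of its predecessors. The determinant is then the required analytic function. So it suffices to find one unbalanced $\Sigma_0$. We look for it among Gaussians concentrated near a line.

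\subsubsection{Choosing the line}
Fix finitely many hyperplanes such that $g$ is affine on each open chamber of their complement. Let $\ell_p$, $p\in\Pi$, be the distinct affine functions that occur, and let $a_p$ be their gradients.

Since $g$ is not even, it is not even on some line through the origin. By uniqueness of Laplace transforms, some $v$ on that line has
\begin{align}\label{odd}
\E[t\,g(tv)]\ne0,\qquad t\sim\mathcal N(0,1).
\end{align}
Condition \eqref{odd} is open in $v$.

Call $J\subsetneq\Pi$ \emph{admissible} if it contains an index $p_J$ with $a_{p_J}\ne0$. For each admissible $J$, pick a point $z_J$ with $\ip{a_{p_J}}{z_J}\neq0$ and $g(z_J)\ne\ell_p(z_J)$ for all $p\in J$. A generic point of a chamber whose index is outside $J$ will do. Put
\[
H_J(z)=\Lambda\Big[(g(z)-g(z_J))^2+\sum_{p\in J}\ip{a_p}{z-z_J}^2\Big].
\]
Choose $\Lambda$ so large that $H_J(z)\le\|z_J\|^2$ implies
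\begin{align}\label{target}
g(z)\ne\ell_p(z)\ \text{ for all }p\in J,\qquad\ip{a_{p_J}}z\ip{a_{p_J}}{z_J}>0 .
\end{align}
Let $\cQ$ be the manifold of positive semidefinite matrices $Q$ with rank $r-1$ and $\op Q<1$. For $Q\in\cQ$, comparison with $z_J$ shows that every minimizer of $\Phi_J(z)=z^TQz+H_J(z)$ obeys \eqref{target}.

Consider those $Q\in\cQ$ whose kernel contains a vector $v$ that obeys \eqref{odd}, is parallel to none of the hyperplanes, and is orthogonal to no nonzero $a_p$. They form a nonempty open set. On this set each $\Phi_J$ grows quadratically, locally uniformly in $Q$, so $\min\Phi_J$ is locally Lipschitz in $Q$. By Rademacher's theorem we can fix a $Q$ in this set at which all these minima are differentiable, together with its vector $v$. We claim that
\begin{align}\label{unique}
\text{each $\Phi_J$ has a unique minimizer, or has a minimizer on the line $\R v$.}
\end{align}
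Let $z\ne z'$ be minimizers. Each gives an affine function of $Q$ that touches $\min\Phi_J$ from above. By differentiability, $zz^T-z'z'^T$ is normal to $\cQ$ at $Q$, so it is a multiple of $vv^T$. Then $z$ and $z'$ are linearly dependent, since otherwise the difference has rank two. By \eqref{target}, $z'=cz$ with $c>0$ and $c\ne1$. Hence $zz^T$ is a multiple of $vv^T$, which proves \eqref{unique}.

\subsubsection{Passing to the limit}
Define $\Sigma_\epsilon$ by $\Sigma_\epsilon^{-1}=Q/\epsilon+vv^T/\|v\|^4$. As $\epsilon\to0$, $\Sigma_\epsilon\to vv^T$. Suppose, for a contradiction, that each $\Sigma_\epsilon$ has a balanced $V_\epsilon$. Along a sequence $\epsilon\to0$, the subspaces $V_\epsilon$ and $\Sigma_\epsilon V_\epsilon$ converge to subspaces $V$ and $E$ of the same dimension, which is less than $r$. They have four properties.

(i) \emph{$QE\subset V$.} This holds because $\epsilon\Sigma_\epsilon^{-1}\to Q$.

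(ii) \emph{$v\in E$, and some $a\in V$ has $\ip av\ne0$.} By \eqref{closed}, $\E[zg(z)]\in\Sigma_\epsilon V_\epsilon$. This vector tends to $\E[tg(tv)]\,v$, so $v\in E$. The vectors $\Sigma_\epsilon^{-1}\E[zg(z)]=\E\nabla g(z)$ are bounded and lie in $V_\epsilon$. Their inner products with $v$ tend to $\E[tg(tv)]$. Let $a$ be a limit point.

(iii) \emph{Let $H$ be a polynomial of degree at most two in $g(z)$ and in linear forms from $V$. If $\Phi(z)=z^TQz+H(z)$ grows quadratically and has a unique minimizer, then this minimizer lies in $E$.} Obtain $H_\epsilon$ from $H$ by projecting the forms onto $V_\epsilon$, and use $\psi=e^{-H_\epsilon/(2\epsilon)}$ in \eqref{closed}. Then $\Sigma_\epsilon V_\epsilon$ contains the mean of the density proportional to $e^{-\Phi_\epsilon/(2\epsilon)}$, where
\[
\Phi_\epsilon(z)=\epsilon z^T\Sigma_\epsilon^{-1}z+H_\epsilon(z)=\Phi(z)+o(1)(1+\|z\|^2).
\]
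By Laplace's method, this mean converges to the minimizer of $\Phi$.

(iv) \emph{If $E$ meets a chamber on which $g=\ell_p$, then $a_p\in V$.} Let $z_0$ be a point of the intersection. By (i) and (ii), $\bar Q=Q+aa^T$ is positive definite and $\bar QE\subset V$. Take
\[
H(z)=-2\ip{Qz_0}z+\ip a{z-z_0}^2+2\tau g(z).
\]
Up to a constant, $\Phi(z)=(z-z_0)^T\bar Q(z-z_0)+2\tau g(z)$. Since $g$ is Lipschitz, all minimizers are within $O(\tau)$ of $z_0$. For small $\tau>0$ the only minimizer is therefore $z_0-\tau\bar Q^{-1}a_p$. By (iii), $\bar Q^{-1}a_p\in E$, so $a_p\in V$.

Now let $J=\{p:a_p\in V\}$. The gradients span $\R^r$, so $J\ne\Pi$. The line $\R v\subset E$ meets the hyperplanes in finitely many points, and $g$ is not constant on it. By (iv), $J$ is admissible. By \eqref{unique}, (ii) and (iii), $E$ contains a minimizer $z_0$ of $\Phi_J$. For small $t\ne0$, the point $z_0+tv\in E$ lies in a chamber. By \eqref{target} and continuity, the index of that chamber is not in $J$. This contradicts (iv). \qed

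\subsection{One hidden layer (Proof of Theorem \ref{thm:shallow})}
Write $K$ for any quantity bounded by $(2r\kappa)^C$, and put $\nu=\mu^{1/6}$. Let $\cV$ attain the minimum in Definition \ref{def:mu}. For $e$ as in that definition, let
\[
h_e(\rho,\tau)=(I-P_\cV)\E\big[xe^{i\rho\ip ex+i\tau y}\big].
\]
Then $\E_e\|h_e\|_{L^2}^2=2\mu^2$, where the norm is taken on $[0,1]^2$. The derivatives of $h_e$ of order five are at most $K$. Compare $h_e$ with its quartic Taylor polynomial on $[0,s]^2$. This bounds each Taylor coefficient by $Cs^{-5}\|h_e\|_{L^2}+Ks$ for all $s\le1$, and hence by $K\|h_e\|_{L^2}^{1/6}$.

Put $\alpha_j=\sigma_j\|w_j\|$. For unit $e$ and $k=0,1,3$, the Hermite expansion of the ReLU gives
\[
(I-P_\cV)\E[\,xy\,\mathrm{He}_k(\ip ex)\,]=c_k(I-P_\cV)\sum_j\alpha_j\ip{\bar w_j}e^k\bar w_j,
\]
where $c_0=\frac12$ and $c_1=-c_3=(2\pi)^{-1/2}$. The left sides are combinations of the Taylor coefficients, so their root mean square over $e$ is at most $K\nu$. For $k=0$ the vector $e$ plays no role, and we get $\dist(w,\cV)\le K\nu$. This settles the case $\cV=\{0\}$, since $\|w\|\ge1/\kappa$.

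A polynomial of degree at most three on the sphere of $\cV$ has supremum at most $Cr^{3/2}$ times its root mean square. After polarization, we find that for all unit $u,u',u''\in\cV$ the vectors
\begin{align}\label{three}
w=\bar W^TD\mathbf 1,\qquad\bar W^TD\bar Wu,\qquad\bar W^TD(\bar Wu\circ\bar Wu'\circ\bar Wu'')
\end{align}
are within $K\nu$ of $\cV$. Here $\bar W$ has rows $\bar w_j$, $D=\operatorname{diag}(\alpha_j)$, and $\circ$ is the entrywise product.

The operator $B=\bar W^TD\bar W$ on $\cW$ is symmetric, and both $B$ and $B^{-1}$ have norm at most $K$. By the middle vector in \eqref{three}, $B$ commutes with $P_\cV$ up to an error $K\nu$. Hence so does $B^{-1}$. Apply $\bar WB^{-1}$ to the other two vectors, and use $\bar WB^{-1}\bar W^TD=I$. It follows that the proper subspace $E=\bar W\cV$ of $\R^r$ is within $K\nu$ of $\mathbf 1$, and within $K\nu$ of every product of three of its own unit vectors. It is also within $K\nu$ of $c=\bar Ww$.

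So for every unit $q\in E$, the vector $\operatorname{diag}(c)q=\mathbf 1\circ c\circ q$ is within $K\nu$ of $E$. Thus $\operatorname{diag}(c)$ commutes with $P_E$ up to $K\nu$. The entries of the commutator are $(c_i-c_j)(P_E)_{ij}$, and $|c_i-c_j|\ge1/\kappa$. The off-diagonal entries of $P_E$ are therefore at most $K\nu$. Since $\|P_E\mathbf 1-\mathbf 1\|\le K\nu$, we conclude that $1=\op{P_E-I}\le K\nu$. \qed

\end{document}
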